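# On Finding and Approximating Possible Winners with Few Undetermined Pairs: Beyond Smooth Scoring Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

When voters submit partial orders, a candidate is a possible winner if some completion of the votes elects it. Dey and Misra determined, for most *smooth* scoring rules, how many undetermined pairs per vote make this NP-complete to decide. They asked about the remaining smooth rules and about pure rules. We answer both questions and make the hardness quantitative.

We attach a threshold $\tau\in\{1,2,3,4,m-1,\infty\}$ to every score vector with $m\ge5$ entries. For every polynomial-time computable scoring rule, the problem with $t$ undetermined pairs per vote is easy at all $m$ with $t<\tau$. It is NP-complete if the values of $m$ with $t\ge\tau$ recur at most polynomially far apart. Pure rules therefore obey a P versus NP-complete dichotomy for each constant $t\ge4$. If $\mathsf P\ne\mathsf{NP}$, they do not for $t=1,2,3$, and even smooth rules do not for $t=3$.

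Our main result concerns the best score margin that a candidate can achieve when $t$ is constant. Let $\rho$ be the largest Euclidean distance by which $t$ adjacent swaps, within $t+1$ consecutive positions, can move the score vector. The margin can be estimated within $16\rho$ in polynomial time. Under the same recurrence condition and a mild condition on the scores (polynomially bounded integer scores suffice), it is NP-hard to tell a possible winner from a candidate who always loses by at least $\kappa\rho$. Here $\kappa>0$ is an absolute constant.

## 1 Introduction

A group that decides by voting often has to act before its members have compared every pair of candidates. Each vote is then a partial order, and the outcome depends on the missing comparisons. Konczak and Lang [13] introduced the Possible Winner problem, which asks whether the votes can be completed so that a given candidate wins.

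Betzler and Dorn [3] and Baumeister and Rothe [2] showed that the problem is NP-complete for all nontrivial pure scoring rules except plurality and veto. Xia and Conitzer [17] proved hardness for many rules with a constant number $t$ of undetermined pairs per vote. Dey and Misra [6] located the least such $t$ for smooth scoring rules, apart from a case left open at $t=3$. They asked for that case and for an extension to pure rules. Later work restricts the shape of the votes instead, for example to partitioned preferences [12] or partial chains [4].

These results concern exact decisions, and leave open whether the difficulty is confined to near ties. Keller, Hassidim and Hazon [11] gave additive approximations for coalitional manipulation, where every incomplete vote is empty. We are not aware of tight additive bounds for votes with few undetermined pairs.

### 1.1 Our Contribution

We allow every scoring rule whose vectors can be computed in polynomial time. Let $H$ be the set of numbers of candidates at which $t$ reaches the threshold of the score vector (Definition 2). Call $H$ *dense* if, for some $k$, it meets $[n,n^k]$ for all large $n$.

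- The problem is in P if $H$ is finite and NP-complete if $H$ is dense [Theorem 5]. This classifies all pure rules for every constant $t\ge4$ [Corollary 6].
- If $\mathsf P\neq\mathsf{NP}$, then for each $t\in\{1,2,3\}$ some pure rule makes the problem NP-intermediate. For $t=3$ the rule is smooth [Theorem 7].
- Under a subexponential hardness assumption on 3-SAT, the problem is NP-intermediate exactly when $H$ is infinite and not dense [Theorem 8].
- For constant $t$, the best achievable margin can be estimated within $16\rho$ [Theorem 10]. This is optimal up to an absolute constant factor when $H$ is dense and the rule is *tame* (Definition 9), unless $\mathsf P=\mathsf{NP}$ [Theorem 11].

| Setting | Known from the literature [6, 17] | This paper (assuming $\mathsf P\ne\mathsf{NP}$) |
|---|---|---|
| Smooth rules, $t=3$ | partial classification | no dichotomy |
| Pure rules, $t=1,2,3$ | results for smooth rules | no dichotomy |
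| Pure rules, constant $t\ge4$ | dichotomy for smooth rules | dichotomy |
| Margin for Borda, constant $t\ge2$ | exact value is NP-hard | best additive error $\Theta(t)$ |
| Margin for $k$-approval, constants $k\ge2$, $t\ge4$ | exact value is NP-hard | best additive error $\Theta(\min\{t^{1/4},\sqrt k\})$ |

*Table 1. Comparison with earlier results.*

Theorem 5 uses the patterns, flows and gadgets of [6, 17], applied to one score vector at a time. Theorem 7 uses Ladner's diagonalization [14]. Theorem 10 combines the rounding method of Lovász, Spencer and Vesztergombi [15] with the recent proof of the Komlós conjecture [9]. Most of the new work is in Theorem 11. Its last step borrows from Charikar, Newman and Nikolov [5] the idea of amplifying violated constraints with a sign matrix.

## 2 Preliminaries

**Scoring rules.** A *score vector* is an integer vector $s=(s_1\ge\dots\ge s_m)$. A candidate ranked in position $i$ of a vote receives $s_i$ points, and the candidates with the highest total win. The *gaps* of $s$ are $d_i=s_i-s_{i+1}$, and $\Delta$ is the largest gap. Two vectors are *equivalent* if they differ by positive scaling and a shift.

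A *scoring rule* $\mathbf s=(s^m)_m$ has a vector for each number $m$ of candidates, computable in binary in time polynomial in $m$. It is *pure* if each $s^{m+1}$ arises, up to equivalence, by inserting one entry into $s^m$. It is *smooth* if this holds for all large $m$ with the entry inserted at an end or between two equal entries.

**Incomplete votes.** A *partial vote* is a partial order on the candidates. Its incomparable pairs are called *undetermined*. An *extension* replaces each partial vote by a linear order containing it. The *margin* of the distinguished candidate $c$ is
$$\mu=\max_{\text{extensions}}\Big(\operatorname{score}(c)-\max_{x\ne c}\operatorname{score}(x)\Big).$$
A *budget* is a function $t(m)$ computable in time polynomial in $m$. The problem $\mathrm{PW}(\mathbf s,t)$ asks whether $\mu\ge0$, given votes with at most $t(m)$ undetermined pairs each. It is in NP.

A *block* of a vote is a connected component of its graph of undetermined pairs. By transitivity, a candidate outside a block is above all of it or below all of it. Each block therefore occupies a fixed interval of positions, and blocks can be extended independently. A block with $e$ undetermined pairs has at most $e+1$ candidates.

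**Loads and capacities.** The *load* of a candidate in an extended vote is its score there minus the least score it could have received in that vote. Its total load is the sum over all votes. An *edge of weight $d_i$* between $x$ and $y$ is a vote whose only undetermined pair is $\{x,y\}$, at positions $i$ and $i+1$. One endpoint *takes* the edge and receives load $d_i$.

The next lemma is a form of a standard device [1, 6]. Proofs of statements marked $\star$ are in the appendix.

**Lemma 1 [$\star$].** *Fix a nonconstant score vector and partial votes in which $c$ always has load zero. Give some candidates other than $c$ capacities, each an integer combination of gaps with coefficients written in unary. Call the other rivals of $c$ dummies, and suppose there is at least one. In polynomial time we can add complete votes so that, in every extension, no dummy beats $c$ and every $x$ with a capacity satisfies*
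$$\operatorname{score}(x)-\operatorname{score}(c)=\operatorname{load}(x)-\operatorname{cap}(x).$$

We call this difference the *excess* of $x$. Our reductions specify only partial votes and capacities. Unspecified positions are filled in any fixed way, and dummies bring the number of candidates up to $m$.

**External results.** Section 3.3 uses two theorems.

- *Vector balancing* (Guo, Fang and Lu [9, Theorem 1.1]; see [10] for an elementary proof with a larger constant). Any finitely many vectors of Euclidean norm at most $1$ have a signed sum of $\ell_\infty$-norm less than $3\sqrt{2\pi}<8$.
- *Gap matching* (Petrank [16]). There are constants $\beta$ and $\varepsilon_0>0$ for which the following is NP-hard. Given triples in $X\times Y\times Z$, with $|X|=|Y|=|Z|=q$ and every element in at most $\beta$ triples, distinguish instances with $q$ disjoint triples from those with at most $(1-\varepsilon_0)q$ disjoint triples.

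## 3 Results

### 3.1 The Threshold of a Score Vector

**Definition 2.** For $m\ge5$, the *threshold* $\tau(s)$ is $1$ if $s$ has two different positive gaps. Otherwise scale $s$ so that its gaps are $0$ or $1$, and use the first line that applies.

| The gap sequence | $\tau(s)$ |
|---|---|
| contains $\langle1,1\rangle$ consecutively | $2$ |
| contains $\langle1,0,1\rangle$ consecutively | $3$ |
| contains $\langle0,1,0\rangle$ consecutively | $4$ |
| equals $\langle1,0,\dots,0,1\rangle$ | $m-1$ |
| is anything else | $\infty$ |

For a rule and a budget, let $H=\{m\ge5:\tau(s^m)\le t(m)\}$.

If neither $\langle1,1\rangle$ nor $\langle0,1,0\rangle$ occurs, only the first and last gaps can be positive. So the last two lines cover exactly $(2,1,\dots,1,0)$, plurality, veto and the constant vector, up to equivalence. We call these vectors *exceptional*.

**Lemma 3 [$\star$].** *Given a score vector $s$ and votes in which every block has fewer than $\tau(s)$ undetermined pairs, the margin can be computed in polynomial time.*

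**Lemma 4.** *There is an absolute constant $a$ with the following property. Given a 3-CNF formula $\varphi$ and a score vector $s$ with $m\ge a|\varphi|$ entries and $\tau(s)<\infty$, we can construct in polynomial time an instance with at most $\tau(s)$ undetermined pairs per vote in which $\mu\ge0$ if and only if $\varphi$ is satisfiable.*

*Proof.* Replace the occurrences of each variable by distinct copies joined in a cycle of implications. Every clause is now a set of at most three literals, and every literal lies in at most two clauses. Each construction below needs only $O(|\varphi|)$ candidates.

*Case 1: there are gaps $D>d>0$.* This reduction is from [6]; compare also [7]. Create a candidate for each literal and each clause. Join complementary literals by an edge of weight $D$, and join each clause to each of its literals by an edge of weight $d$. A literal has capacity $\max\{D,2d\}$, and a clause $C$ has capacity $(|C|-1)d$.

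Given a satisfying assignment, the false literals take the $D$-edges, the true literals take all their $d$-edges, and the clauses take the rest. All capacities are respected.

Conversely, in any extension call a literal false if it takes its $D$-edge. If $\varphi$ is unsatisfiable, some clause has only false literals. Either the clause takes all its edges, or one of its literals has load at least $D+d$. So some excess is at least $\min\{d,D-d\}>0$.

*Case 2: the second-to-last line of the table, or one of the first two, applies.* Then $k=\tau(s)$ consecutive gaps have the form $\langle1,0,\dots,0,1\rangle$, possibly with no zeros. Use Case 1 with $d=1$ and $D=2$, simulating each $D$-edge as follows.

Add a candidate $y$ of capacity $1$ for the variable. For each of its two literals $\ell$, add a vote whose $k+1$ positions around these gaps hold $\ell$ and a chain of $k$ candidates. The chain starts with $y$ and ends with a dummy, and $\ell$ is incomparable with all of it. The inner members of the chain always have load zero, so $c$ may be among them.

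If $\ell$ is first, it has load $2$ and $y$ has load $0$. Otherwise $y$ has load $1$, and $\ell$ can go last with load $0$. Hence the capacity of $y$ forces load $2$ on at least one of the two literals, and permits load $0$ on the other. Calling one literal with load $2$ false, we conclude as in Case 1.

*Case 3: the line for $\langle0,1,0\rangle$ applies.* We use a four-pair gadget, as in [17]. Each variable has a candidate $y$ of capacity $1$, and each clause $C$ has a candidate of capacity $|C|-1$. For each literal, place two mutually incomparable chains $y\succ g$ and $C'\succ C''$ in the four positions around the pattern. Here $g$ is a dummy, and $C',C''$ are the clauses containing the literal, with further dummies for missing clauses.

In this vote, $y$ has load $0$ only if $C'$ and $C''$ both have load $1$. If $y$ has load $1$, both can have load $0$. The capacity of $y$ thus forces at least one literal of each variable to load all its clauses, and lets the other load none. Read the former as false. The clause capacities can then be met exactly when every clause has a true literal. ∎

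**Theorem 5.** *For every scoring rule and budget, $\mathrm{PW}(\mathbf s,t)$ is in P if $H$ is finite, and NP-complete if $H$ is dense.*

*Proof.* Lemma 3 handles every $m\ge5$ outside $H$. Any instance with $N$ votes can also be solved by dynamic programming over the votes, recording how often each candidate has taken each position. This takes time
$$(N+1)^{m^2}\,m!\,\operatorname{poly}(m,N),\tag{1}$$
which is polynomial for bounded $m$. If $H$ is dense, find the least $m\in H$ with $m\ge a|\varphi|$ and apply Lemma 4. ∎

**Corollary 6.** *Let $\mathbf s$ be pure and $t\ge4$ constant. Then $\mathrm{PW}(\mathbf s,t)$ is in P if $s^m$ is exceptional for all $m\ge5$, and NP-complete otherwise.*

*Proof.* In the first case $H$ is finite. Deleting an entry from an exceptional vector leaves an exceptional vector. So if one $s^m$ is not exceptional, no later one is, and $H$ is cofinite. ∎

### 3.2 Rules That Are Rarely Hard

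Below four pairs, the pattern responsible for hardness can appear and then vanish for a long time. This is why the open case of [6] has no dichotomy.

**Theorem 7.** *Suppose $\mathsf P\ne\mathsf{NP}$. For each $t\in\{1,2,3\}$ there is a pure rule for which $\mathrm{PW}(\mathbf s,t)$ is neither in P nor NP-hard under Turing reductions. For $t=3$ the rule is smooth.*

*Proof.* For a set $T$ of positive integers, build a rule in stages $k=0,1,\dots$. Stage $k$ starts with three copies of each of $0,\dots,2k-1$. With $v=2k$, it inserts $v,v,v,v+1,v+1,v+1$ in this order. If $k\in T$, however, the first insertion of $v+1$ is brought forward to be the $t$-th insertion of the stage.

This early insertion creates a gap of $2$ when $t=1$, the pattern $\langle1,1\rangle$ when $t=2$, and the pattern $\langle1,0,1\rangle$ when $t=3$. The next insertion destroys it. Thus $H=\{6k+t:k\in T\}$. For $t=3$, every insertion is at the top or between two equal entries. By Theorem 5, if $T$ is finite the resulting problem $L_T$ is in P, and if $T$ is cofinite it is NP-complete.

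We choose $T$ by Ladner's method. Enumerate the clocked polynomial-time oracle machines as $M_1,M_2,\dots$. Put $f(1)=2$ and $T=\{k:f(k)\text{ is even}\}$. To define $f(k+1)$, run a brute-force search for $k$ steps.

- If $f(k)=2j$, search for an input on which $M_j$ with the empty oracle disagrees with $L_T$.
- If $f(k)=2j+1$, search for an input on which $M_j$ with oracle $L_T$ disagrees with 3-SAT.

Set $f(k+1)=f(k)+1$ if the search succeeds, and $f(k+1)=f(k)$ otherwise. The search meets only vectors with at most $k$ entries, which are already defined. So the rule is well defined and computable in polynomial time.

If $f$ stabilized at an even value, $L_T$ would be both NP-complete and in P. If it stabilized at an odd value, $L_T$ would be in P and 3-SAT would reduce to it. Hence $f$ is unbounded, and every machine fails both tasks. ∎

A stronger assumption settles every rule. It asks for hardness at all large lengths.

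**(SE)** There is $\varepsilon>0$ such that every algorithm for 3-SAT, for all but finitely many $n$, takes more than $2^{n^\varepsilon}$ steps on some formula of length at most $n$.

**Theorem 8.** *Assume (SE). For every scoring rule and budget, $\mathrm{PW}(\mathbf s,t)$ is in P if and only if $H$ is finite, and NP-complete if and only if $H$ is dense.*

*Proof.* Theorem 5 gives sufficiency. Suppose $H$ is infinite and the problem is in P. Decide $\varphi$ by applying Lemma 4 at the least $m\in H$ with $m\ge a|\varphi|$. For every $m\in H$, this decides all formulas of length at most $m/a$ in time polynomial in $m$, contradicting (SE).

Now suppose $H$ is not dense and 3-SAT reduces to the problem in time $n^r$. For infinitely many $n$, the set $H$ misses $[n^{\varepsilon/3},n^r]$. Solve the instances produced by the reduction using Lemma 3 where it applies, and (1) otherwise. For these $n$, all formulas of length at most $n$ are decided in time $2^{O(n^{2\varepsilon/3}\log n)}$, again contradicting (SE). ∎

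### 3.3 Approximating the Margin

From now on $t\ge1$ is a constant. Below the threshold, Lemma 3 computes the margin exactly. At or above it, the following quantity governs the error.

**Definition 9.** Let
$$\rho(s,t)=\max_\pi\Big(\sum_x(s_x-s_{\pi(x)})^2\Big)^{1/2},$$
where $\pi$ ranges over permutations that have at most $t$ inversions and fix everything outside some interval of at most $t+1$ positions. We write $\rho$ for $\rho(s^m,t)$.

A rule is *tame* if there is a polynomial $p$ such that every $s^m$ with two different positive gaps has a gap $d$ with $\min\{d,\Delta-d\}\ge\Delta/p(m)$.

Every rule with polynomially bounded integer scores is tame. So is the Dowdall rule, whose vectors are proportional to $(1,\frac12,\dots,\frac1m)$.

For Borda with $m>t$, we have $t\le\rho\le2t$: one candidate can move $t$ places, and the total displacement is at most $2t$. For $k$-approval, exchanging $p$ approved candidates with $p$ others needs $p^2$ inversions, and this many suffice. Hence $\rho^2=2\min\{\lfloor\sqrt t\rfloor,k,m-k\}$. These values give the last two rows of Table 1.

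**Theorem 10.** *For every scoring rule and constant $t$, one can compute in polynomial time a number $\mu^*$ with $\mu\le\mu^*\le\mu+16\rho$.*

*Proof.* A block has at most $2^t$ extensions. The vectors of candidate scores given by any two of them are at distance at most $\rho$. By linear programming, choose a probability distribution on the extensions of each block so as to maximize the least expected lead of $c$ over a rival. Let $\mu^*$ be the optimum. Clearly $\mu\le\mu^*$.

Suppose all probabilities are multiples of $2^{-l}$, with $l\ge1$. In each block an even number of them are odd multiples. Pair these up, and associate with each pair the difference of its two vectors of candidate scores. Apply vector balancing to all these differences at once, and move probability $2^{-l}$ within each pair as its sign dictates. All probabilities become multiples of $2^{-l+1}$, and no expected score changes by more than $8\rho\,2^{-l}$.

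Iterating gives an extension in which each score is within $8\rho$ of its original expectation. Dyadic distributions approximate the optimum arbitrarily well, so $\mu\ge\mu^*-16\rho$. ∎

**Theorem 11.** *There is an absolute constant $\kappa>0$ such that, for every tame rule and constant $t$ for which $H$ is dense, it is NP-hard to distinguish instances of $\mathrm{PW}(\mathbf s,t)$ with $\mu\ge0$ from those with $\mu\le-\kappa\rho$.*

We need three lemmas. The first handles the case in which $\rho$ is comparable to a single gap.

**Lemma 12 [$\star$].** *Fix a tame rule. Given a 3-CNF formula $\varphi$ and any $m$ exceeding a fixed polynomial in $|\varphi|$ with $\tau(s^m)<\infty$, we can construct in time polynomial in $m$ an instance with $m$ candidates and at most $\tau(s^m)$ undetermined pairs per vote. It has $\mu\ge0$ if $\varphi$ is satisfiable, and $\mu\le-\Delta/24$ otherwise.*

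The second provides a vote that can be forced to behave as a two-state switch. Its elements are *roles*, to be filled by candidates later. A role is *high* in an extension if it takes its best possible position, and *low* if it takes its worst.

**Lemma 13 [$\star$].** *There are absolute constants $C_0,c_1>0$ such that the following holds whenever $\rho>C_0\Delta$ and $m\ge2t$. In polynomial time we can find a partial order with at most $t$ undetermined pairs on roles $A\sqcup B$, placed on at most $t+1$ consecutive positions. It has extensions $L_0,L_1$ and distinct roles $a_1,\dots,a_\nu\in A$ and $b_1,\dots,b_\nu\in B$, called counters, with these properties.*

1. *In $L_0$, all of $A$ is high and all of $B$ is low. In $L_1$ the reverse holds.*
2. *In every extension, $a_1$ or $b_1$ is high. If a term of $a_1,b_1,a_2,\dots,a_\nu,b_\nu$ is low, then the next term, if any, is high.*
3. *Only $L_0$ has every $b_k$ low, and only $L_1$ has every $a_k$ low.*
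4. *A counter that is not low has load at least $\rho/(8t)$.*
5. *There are three disjoint groups of non-counters in $A$, each of whose vectors of loads in $L_0$ has Euclidean norm at least $c_1\rho$.*

The third turns many small violations into violations as large as such a norm.

**Lemma 14 [$\star$].** *For every $\gamma\in(0,1)$ and integer $\beta\ge1$ there is $c_2>0$ with the following property. For every $w$ and every nonnegative vector $\delta$ indexed by $\mathbb Z_w$, there are signs $\xi_{v,u}$ and a vector $\delta'$, obtained by zeroing some entries of $\delta$, such that*
$$\sum_{v\in\mathbb Z_w}\Big|\sum_{u\in\mathbb Z_w}\xi_{v,u}\,\delta'_{v-u}\,z_u\Big|\ge c_2\,w\,\|\delta\|_2$$
*for all $z\in\{-\beta,\dots,\beta\}^{w}$ with at least $\gamma w$ nonzero entries.*

*Proof of Theorem 11.* Given $\varphi$, compute a gap matching instance, and take disjoint copies so that $q$ is a sufficiently large multiple of $t!$. Let $n$ be the number of triples. By density we can find a polynomially bounded $m\in H$ that is at least $6q+2t+4$ and large enough for Lemma 12. If $\rho\le C_0\Delta$, that lemma gives a gap of $\rho/(24C_0)$. Assume therefore that $\rho>C_0\Delta$.

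*Construction.* Create one vote per triple, using the partial order of Lemma 13. Each counter is played by a single candidate in all votes. If $g_x$ denotes the load of counter $x$ when high, set
$$\operatorname{cap}(a_k)=q\,g_{a_k},\qquad \operatorname{cap}(b_k)=(n-q)\,g_{b_k}.$$

Assign the three groups to $X$, $Y$ and $Z$. We describe the construction for $X$; the other two are the same. Index the group by $\mathbb Z_w$ and let $\delta$ be its vector of loads in $L_0$. Apply Lemma 14 with $\gamma=\varepsilon_0/(6(\beta+1))$. Since $w\le t$, exhaustive search finds $\delta'$ and $\xi$.

Partition $X$ into batches of size $w$, each indexed by $\mathbb Z_w$. For each batch $Q$, each $v\in\mathbb Z_w$ and each sign $\sigma$, create a candidate $(Q,v,\sigma)$ with capacity
$$\sum_{u:\ \xi_{v,u}=\sigma}\delta'_{v-u}.$$
In the vote of a triple containing element $u$ of batch $Q$, each role $l$ with $\delta'_l\ne0$ is played by $(Q,u+l,\xi_{u+l,u})$. Distinct roles receive distinct candidates. Dummies play all remaining roles.

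*Completeness.* Given $q$ disjoint triples, extend their votes to $L_0$ and all others to $L_1$. Every capacity is met exactly, so $\mu\ge0$.

*Soundness.* Suppose at most $(1-\varepsilon_0)q$ triples are disjoint, and consider an extension in which every excess is at most $\rho$. Below, the constants in $O(\cdot)$ depend only on $t$. Every load in a single vote is at most $\rho$.

We first show that almost every vote is $L_0$ or $L_1$. Let $S$ be the set of votes in which $a_1$ is high, and $\bar S$ its complement. By property 2, $b_1$ is high throughout $\bar S$. Property 4 and the capacities give $|S|\le q+8t$ and $|\bar S|\le n-q+8t$. So $|S|=q+O(1)$.

Associate $S$ with each $a_k$ and $\bar S$ with each $b_k$. Suppose a counter is high in all but $O(1)$ votes of its associated set. This uses all but $O(\rho)$ of its capacity. By property 4, it is then low in all but $O(1)$ votes of the other set. By property 2, the next counter is high in those votes. Induction along the counters, followed by property 3, shows that with $O(1)$ exceptions the votes of $S$ equal $L_0$ and those of $\bar S$ equal $L_1$.

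Correct the exceptions. The sum of the absolute changes in all excesses is $O(\rho)$.

Identify votes with triples. For an element $u$, let $z_u$ be the number of triples of $S$ containing it, minus one. Let $F=\{u:z_u\ne0\}$. The triples of $S$ that avoid $F$ are disjoint, and they cover all but at most $(\beta+1)|F|$ elements of $X$. Hence $|F|\ge6\gamma q$, and one part, say $X$, contains at least $2\gamma q$ elements of $F$. It follows that at least $\gamma q/w$ of its batches contain at least $\gamma w$ elements of $F$ each.

After the correction, candidate $(Q,v,\sigma)$ has excess
$$y_{Q,v,\sigma}=\sum_{u\in Q:\ \xi_{v,u}=\sigma}\delta'_{v-u}z_u.$$
Summing over the $q$ pairs $(Q,v)$ belonging to $X$ gives
$$\sum(y_{Q,v,+}+y_{Q,v,-})=\|\delta'\|_1\,(|S|-q)=O(\rho).$$
By Lemma 14 and property 5,
$$\sum|y_{Q,v,+}-y_{Q,v,-}|\ge\gamma c_1c_2\,q\rho.$$
Therefore $\sum\max_\sigma y_{Q,v,\sigma}\ge\frac12\gamma c_1c_2q\rho-O(\rho)$. A bound of the same form holds before the correction. For $q$ large in terms of $t$, some candidate thus has excess at least $\frac14\gamma c_1c_2\rho$.

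The theorem follows with $\kappa=\min\{1,\ 1/(24C_0),\ \gamma c_1c_2/4\}$. ∎

## 4 Conclusion

The number of undetermined pairs at which Possible Winner becomes hard is determined by the individual score vector. The complexity of a rule depends on how often its vectors reach that number, and assuming $\mathsf P\ne\mathsf{NP}$, purity forces a dichotomy for a constant $t\ge1$ exactly when $t\ge4$. For constant $t$ and tame rules with dense $H$, we have also found the best additive error for the margin up to an absolute constant. It would be interesting to determine this error when $t$ grows with $m$, and to find its analogues for the Copeland and maximin rules.

## Appendix

### Proof of Lemma 1

The $m$ cyclic shifts of a linear order give all candidates the same score. Choose the order so that $x$ and a fixed dummy $g$ occupy positions $i$ and $i+1$, and swap them in that one vote. This transfers $d_i$ points between $x$ and $g$, in either direction we wish.

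Give every other dummy the capacity $N\sum_id_i$, where $N$ is the number of partial votes. It can never exceed this. The adjustment needed for each $x\notin\{c,g\}$ is an integer combination of gaps with polynomially bounded coefficients, so polynomially many transfers achieve it. Finally, transfer $\Delta$ from $g$ to every other candidate, including $c$. Polynomially many repetitions ensure that $g$ cannot beat $c$. ∎

### Proof of Lemma 3

If $\tau=1$, the votes are complete. Otherwise scale the gaps to $0$ and $1$.

If $k$ consecutive gaps have the form $\langle1,0,\dots,0,1\rangle$, then $\tau\le k$. This is immediate for $k\le3$. For $k\ge4$, either one of the two ones is an interior gap, so that $\tau\le4$, or $k=m-1=\tau$. A block spans fewer than $\tau$ gaps, so it spans at most one positive gap.

Up to fixed scores, a block spanning a positive gap gives one point to each candidate placed above that gap. We claim that its options amount to choosing any $k$ members of some set $Z$, for some $k\ge1$.

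- If one position lies above the gap, we choose one maximal element.
- If one position lies below it, we choose all but one of the minimal elements.
- Otherwise the block spans $\langle0,1,0\rangle$. Then $\tau\le4$, so the block has four candidates and at most three undetermined pairs. Two disjoint possible top pairs would require four undetermined pairs. The possible top pairs therefore intersect pairwise, and form a star or a triangle. For a star, the centre has a fixed point and we choose one leaf. For a triangle, we choose two of its three vertices.

Whenever $c\in Z$, we may choose $c$, since exchanging it for a chosen rival cannot lower the margin. This fixes the score of $c$.

To test a target margin, use a flow network in which each block supplies its remaining number of choices, along unit arcs to the members of $Z\setminus\{c\}$. Each rival may pass to the sink as many points as the target permits; we reject if this number is negative. By integrality, the target is attainable exactly when all supply can be routed. Binary search finds $\mu$. ∎

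### Proof of Lemma 12

If all positive gaps are equal, score differences are multiples of $\Delta$, and Lemma 4 suffices. Otherwise take the gap $d$ given by tameness. Tameness makes the numbers $N$ below polynomially bounded.

*Case $\Delta/2<d\le3\Delta/4$.* Case 1 of Lemma 4, with $D=\Delta$, already gives an excess of at least $\Delta/4$.

*Case $d\le\Delta/2$.* In the same reduction, replace each $d$-edge by $N=\lfloor\Delta/(2d)\rfloor$ parallel copies. Give literals capacity $\Delta$ and each clause $C$ capacity $(|C|-1)Nd$. Completeness is unchanged. A clause whose literals are all false has, together with them, total excess at least $Nd\ge\Delta/4$. One of these at most four candidates has excess at least $\Delta/16$.

*Case $d>3\Delta/4$.* Put $\eta=\Delta-d$ and $N=\lfloor d/(3\eta)\rfloor\ge1$, so that $d/6\le N\eta\le d/3$. Reduce $\varphi$ to the NP-complete question of whether a cubic graph $(V,E)$ has an independent set of size $k$ [8].

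Create a hub $h$ and a candidate for every $v\in V$ and $e\in E$. Join $h$ to each $v$ by a $d$-edge. For each incidence $v\in e$, join $v$ to $e$ by $N$ edges of weight $d$ and $N$ edges of weight $\Delta$. Set
$$\operatorname{cap}(h)=(|V|-k)d,\qquad\operatorname{cap}(v)=(3N+1)d,\qquad\operatorname{cap}(e)=2Nd+N\eta.$$
Given an independent set of size $k$, its vertices take all their $d$-edges, and the other vertices take exactly their $\Delta$-edges. All capacities are respected.

Conversely, suppose every excess is below $N\eta/3$. Then $h$, each $v$ and each $e$ take at most $|V|-k$, $3N+1$ and $2N$ edges respectively. Let $I$ be the set of vertices taking $3N+1$ edges, and $F$ the set of $e\in E$ taking fewer than $2N$. There are $(3N+1)|V|+2N|E|$ edges to be taken, so $|I|-|F|\ge k$.

A vertex of $I$ takes fewer than $N/3$ edges of weight $\Delta$. So an $e$ with both ends in $I$ takes more than $4N/3$ of them. Unless $e\in F$, its excess would be more than $N\eta/3$. Deleting from $I$ one end of each such $e$ therefore leaves an independent set of size at least $k$. Finally, $N\eta/3\ge d/18\ge\Delta/24$. ∎

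### Proof of Lemma 13

**Step 1: a family of partial orders.** A *site* is a triple $(i,j,p)$ with $i\le j$, $p\ge1$ and $d_i,d_j\ge\rho/(8t)$. Its *range* is the interval of positions $[i-p,\,j+p+1]$. Take sites $(i_k,j_k,p_k)$, $k=1,\dots,\nu$, with disjoint ranges inside $[1,m]$, listed from top to bottom.

Fill the positions from $i_1-p_1$ to $j_\nu+p_\nu+1$ with two chains $A$ and $B$. In $L_0$ and $L_1$ respectively, $A$ occupies
$$\{i_1-p_1\}\cup\bigcup_k(i_k-p_k,\,i_k]\qquad\text{and}\qquad\bigcup_k(j_k,\,j_k+p_k]\cup\{j_\nu+p_\nu+1\}.$$
Each set consists of $\nu$ runs of consecutive positions. The partial order is $L_0\cap L_1$.

From $L_0$ to $L_1$ every member of $A$ moves down. So the undetermined pairs are exactly those in which a member of $B$ overtakes a member of $A$, and property 1 follows. Their number is the total displacement of $A$:
$$\sum_kp_k(j_k-i_k+p_k)\;+\;(j_\nu+p_\nu+1)-(i_1-p_1).\tag{2}$$
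If (2) is at most $t$, then at most $t+1$ positions are used.

Let $a_k$ be the role at position $j_k+1$ in $L_1$, and $b_k$ the role at position $i_k+1$ in $L_0$. Property 4 is immediate.

For property 2, the roles $a_1$ and $b_1$ head the two chains, so one of them takes the top position. Counting the members of $B$ above $b_k$ shows that it has position $i_k-p_k$ in $L_1$. Thus $a_k$ is the first member of $A$ below $b_k$ in $L_1$. If $a_k$ is low, then $b_k$ is above it, and so is high. Counting members of $A$ shows that $a_{k+1}$ has position $i_k$ in $L_0$, directly above $b_k$. If $b_k$ is low, then $a_{k+1}$ is above it, and so is high.

For property 3, if $b_k$ is low, the whole $k$-th run of $A$ in $L_0$ is above it, and so is high. If $a_k$ is low, the whole $k$-th run of $A$ in $L_1$, which it heads, is low.

It remains to choose sites so that (2) is at most $t$ and property 5 holds.

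**Step 2: localizing the gaps.** Let $\pi$ attain $\rho$, and let $I_x$ be the interval of gap indices between positions $x$ and $\pi(x)$. Then $\sum_x|I_x|\le2t$. Each index $i$ is the first element of at most two of these intervals, and lies in at most $2\min\{i,m-i\}$ of them.

For a nonnegative vector $e$ on the gap indices, extended by zero to $\mathbb Z$, write
$$e(I)=\sum_{i\in I}e_i,\qquad\Phi(e)=\Big(\sum_xe(I_x)^2\Big)^{1/2}.$$
The function $\Phi$ is subadditive, $\Phi(d)=\rho$, and $\Phi(e)\le2t\max_ie_i$. In particular $t>C_0/2$. By choosing $C_0$ large, we may assume that $t$ exceeds any given absolute constant.

Zero out the gaps outside the interval on which $\pi$ acts, which does not change $\Phi$. Zero out the gaps smaller than $\rho/(8t)$, which loses at most $\rho/4$. Zero out the first three and last three gaps, which loses at most $6\sqrt6\,\Delta\le\rho/4$.

Split what remains into a top part (indices $i\le\sqrt t$), a bottom part (indices with $m-i\le\sqrt t$), and at most 64 middle parts, each supported on at most $t/32$ consecutive indices. Some part $e$ has $R:=\Phi(e)\ge\rho/132$.

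**Step 3: $e$ is the top or bottom part.** For the top part, let $i$ be the last index in its support, and use the single site $(i,i,i-1)$. Then (2) equals $i^2\le t$. The $x$-th member of $A$ moves from $x$ to $x+i$, so its load in $L_0$ is at least $u_x=e([x,i])$.

For the bottom part, let $i$ be the first index in its support, and use the site $(i,i,m-i-1)$. Then (2) equals $(m-i)^2\le t$, and the $x$-th member of $A$ has load at least $u_x=e([i,i+x-1])$.

In both cases the numbers $e(I_x)$ are the absolute coordinate differences between $u$, padded with zeros, and a permutation of it. So $R\le2\|u\|_2$. The four largest entries of $u$ are equal, because the three outermost gaps were removed.

Discard the entry of the counter $a_1$, which keeps at least $3/4$ of $\|u\|_2^2$. Deal the others cyclically into three groups in decreasing order. The three largest remaining entries are equal, so each group receives at least a fifth of the remaining squared norm. This is at least $R^2/27$.

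**Step 4: $e$ is a middle part.** We use a Vitali-type covering argument. Put $\lambda=R^2/(4t)$, and call a nonempty integer interval $J$ *heavy* if $e(J)^2\ge\lambda|J|$. The heavy intervals $I_x$ contribute at least $R^2/2$ to $\Phi(e)^2$.

For odd $k$, let $kJ$ be the interval of size $k|J|$ concentric with $J$. Starting from each heavy $I_x$, replace $J$ by $23J$ as long as $e(23J)^2>23\,e(J)^2$. This terminates and preserves heaviness.

Go through the resulting intervals from longest to shortest. Select $J$ if $11J$ is disjoint from $11J'$ for every $J'$ selected earlier. Every heavy $I_x$ then lies in $23J$ for some selected $J$. At most $46|J|$ of them lie in a given $23J$, and each has $e(I_x)^2\le23\,e(J)^2$. Hence
$$\sum_{J\text{ selected}}|J|\,e(J)^2\ge R^2/2116.\tag{3}$$

Give each selected $J$ a level $h_J\in\{0,\dots,|J|\}$. A positive level defines the site $(i,j,p)$, where $p=3h_J+1$ and $i,j$ are the first and last indices of the support of $e$ in $J$. Its range lies in $11J$, so the ranges are disjoint. Its *cost* $p(j-i+p)$ is at most $20h_J|J|$.

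Start with all levels zero. Raise them one step at a time until the total cost reaches $t/4$ or all levels are maximal. Before any step, every $p$ is at most $\sqrt t/2$. The step therefore adds at most $t/8+4\sqrt t+16\le t/4$, and the final cost is at most $t/2$.

It follows that every $p\le\sqrt{t/2}\le\sqrt t-1$. Since $e$ is a middle part, all ranges lie in $[1,m]$. The part of (2) after the sum is at most $t/32+2\sqrt t+1\le t/2$. Thus (2) is at most $t$.

If all levels are maximal, then (3) gives $\sum_Jh_Je(J)^2\ge R^2/2116$. Otherwise heaviness gives
$$\sum_Jh_Je(J)^2\ge\lambda\sum_Jh_J|J|\ge\lambda t/80=R^2/320.$$

At each site, $3h_J$ non-counters of $A$ move from positions at most $i$ to positions in $(j+1,j+p]$. Each has load at least $e(J)$ in $L_0$. Put $h_J$ of them in each group. Every group then has norm at least $R/46$.

In all cases property 5 holds with $c_1=1/(132\cdot46)$. For fixed $t$ there are $O(m)$ permutations to examine, so the construction takes polynomial time. ∎

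### Proof of Lemma 14

We may assume $\|\delta\|_2=1$. Let $\theta>0$ be small in terms of $\gamma$ and $\beta$. If some entry of $\delta$ exceeds $\theta$, keep only that entry. The sum is then at least $\gamma\theta w$ for any signs.

Otherwise take $\delta'=\delta$ and independent uniform signs, and fix $z$. The numbers $\sum_{u:z_u\ne0}\delta_{v-u}^2$ lie in $[0,1]$ and average at least $\gamma$ over $v$. So at least $\gamma w/2$ of the inner sums have variance at least $\gamma/2$. Call these *good*.

By the Berry–Esseen theorem, the distribution function of a random signed sum with variance $V$ and terms bounded by $M$ is within $M/\sqrt V$ of that of the corresponding Gaussian. Here $M\le\beta\theta$. So a good sum has absolute value at most $\theta$ with probability at most
$$p=(2\beta+1)\,\theta\sqrt{2/\gamma}.$$

The inner sums are independent. The probability that at least $\gamma w/4$ good sums are this small is therefore at most $2^wp^{\gamma w/4}$. Choose $\theta$ so that $2(2\beta+1)p^{\gamma/4}<1$. A union bound over the at most $(2\beta+1)^w$ vectors $z$ gives signs for which every admissible $z$ has at least $\gamma w/4$ inner sums exceeding $\theta$ in absolute value. Take $c_2=\gamma\theta/4$. ∎
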